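# An Even–Odd Dichotomy for Agnostic Learning from Quantum Examples with Repeated Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee, Tharrmashastha and Bera proposed learning decision trees agnostically from quantum examples in place of membership queries. Their weak learner consults the label distribution of each instance many times in superposition. We determine how far this can be reduced when each quantum example carries a fixed number $k$ of independent binary labels for its instance, under the uniform marginal.

For every concept class, polynomial-time agnostic learnability depends only on the parity of $k$. For even $k$, it is equivalent to agnostic learnability from quantum examples with *deterministic* labels. For odd $k$, it is equivalent to agnostic learnability by a quantum algorithm from *classical* examples.

For size-$t$ decision trees, we give a $\mathrm{poly}(n,t,1/\varepsilon)$-time learner whose correlation is within $\Delta_k+\varepsilon$ of optimal. Here $\Delta_k=0$ for even $k$, and $\Delta_k=\Theta(k^{-3/2}(1+\sqrt2)^{-k})$ for odd $k$. The constant $\Delta_k$ is exactly optimal if sparse noisy parities are quantumly hard at every constant noise rate. Under that assumption, two labels suffice for efficient agnostic learning and three do not. We also prove an unconditional exponential separation between even and odd $k$ for estimating a Goldreich–Levin prefix weight.

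## 1 Introduction

Decision trees can be learned in polynomial time under the uniform distribution with membership queries (MQ), even in the agnostic setting [KM93, GKK08, KK09, Fel10]. No such algorithm is known from random examples. Quantum examples [BJ98] are an attractive substitute for queries, since they permit Fourier sampling while the learner never chooses an instance.

In the agnostic setting, the label of an instance $x$ may be random. The quantum agnostic example (QAEX) [AdW18] then attaches to $x$ a qubit $|v_x\rangle$ whose amplitudes are the square roots of the two label probabilities. Fourier sampling sees these square roots, whereas the error of a classifier depends on the probabilities themselves.

**The need to revisit an instance.** Chatterjee, Tharrmashastha and Bera [CTB24] address this by running amplitude estimation on $|v_x\rangle$ for all $x$ in superposition. That step can be implemented with the map $|x\rangle|0\rangle\mapsto|x\rangle|v_x\rangle$ and its inverse. However, this map also answers membership queries.

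**Repeated labels.** There is a passive way to revisit an instance: the source labels it $k$ times independently. The corresponding quantum example is
$$|\Psi_k\rangle=2^{-n/2}\sum_x|x\rangle|v_x\rangle^{\otimes k}.$$

> **Question:** How many labels per instance must a quantum example carry for decision trees to be agnostically learnable in polynomial time?

Classically, an additional label cannot hurt, because it can be ignored. Discarding a quantum label disturbs the superposition over instances. Under a standard hardness assumption, we show that a fixed $k$ suffices exactly when it is even.

*Table 1. Polynomial-time agnostic learning under the uniform marginal, with probabilistic labels. The excess is the optimal correlation minus the correlation achieved.*

| Work | Access | Class | Guarantee |
|---|---|---|---|
| [GKK08, KK09, Fel10] | MQ | trees | excess $\varepsilon$ |
| [CTB24] | QAEX, with amplitude estimation at each instance | trees | excess $\varepsilon$ (see Section 1.1) |
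| [CHINS24] | mixture of superpositions | parities | excess $\varepsilon$ |
| [CHINS24] | mixture of superpositions | Fourier-sparse | error $2\,\mathrm{opt}+\varepsilon$ |
| **This work** | $k$ labels, $k$ even | trees | excess $\varepsilon$ |
| **This work** | $k$ labels, $k$ odd | trees | excess $\Delta_k+\varepsilon$, optimal under Assumption 1 |

### 1.1 Our Contributions and Technical Overview

Put $\Delta_k=0$ for even $k$. For odd $k$, put
$$\Delta_k=\min_{\deg P\le k}\ \max_{u\in[-1,1]}\Big|u\sqrt{2-u^2}-P(u)\Big|. \tag{1}$$
The following theorem summarizes Theorems 2–6.

**Theorem 1.** *Fix $k\ge1$, and assume a uniform marginal and binary labels.*

1. *For even $k$, a class is efficiently agnostically learnable from $|\Psi_k\rangle$ if and only if it is efficiently agnostically learnable from quantum examples with deterministic labels.*
2. *For odd $k$, a class is efficiently agnostically learnable from $|\Psi_k\rangle$ if and only if a quantum algorithm learns it efficiently and agnostically from classical examples.*
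3. *Size-$t$ decision trees are learnable from $|\Psi_k\rangle$ with excess $\Delta_k+\varepsilon$ in time $\mathrm{poly}(n,t,1/\varepsilon)$. If sparse noisy parities are hard (Assumption 1), no polynomial-time learner guarantees a constant excess below $\Delta_k$.*
4. *Estimating the first Goldreich–Levin prefix weight to a sufficiently small constant accuracy takes $O(1)$ copies of $|\Psi_k\rangle$ for even $k$, and $\Theta(2^{n/2})$ copies for odd $k$.*

Only the lower bound in part 3 uses an assumption. There are two consequences for [CTB24].

1. Polynomial-time agnostic learning of trees is achievable with two labels per instance, at every accuracy, using only copies of the state.
2. Under Assumption 1, two cannot be replaced by any fixed odd number. In particular, their main theorem, which is stated for $k=1$, cannot then hold for all probabilistic labels if QAEX supplies only copies or an arbitrary preparation unitary and its inverse.

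#### 1.1.1 One simulation for both parities

Suppose the label states of different instances are drawn independently, once and for all. The example state is then its mean plus a fluctuation. We show that many copies of it can be produced efficiently from copies of the mean and samples of the fluctuation in which the instance is classical.

For $k=2$, we measure whether the two labels agree. Agreement leaves exactly the mean of an example with randomly drawn deterministic labels. Disagreement gives a sample of its fluctuation, with exactly the required probability. So $m$ two-label examples become $m$ copies of the example state of *one* random Boolean function, up to exponentially small error for polynomial $m$.

#### 1.1.2 Where parity enters

Write $|v_x\rangle=\cos\theta|+\rangle+\sin\theta|-\rangle$. The expected label is $2\sin\theta\cos\theta$, a form of degree two. The amplitudes of $|v_x\rangle^{\otimes k}$ are forms of degree $k$. Multiplying by $\cos^2\theta+\sin^2\theta=1$ changes the degree only in steps of two.

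For odd $k$, the expected label therefore lies outside the span of the amplitudes, at uniform distance $\Delta_k$. By duality, we can plant a signal of strength $\Delta_k$ that leaves the mean state unchanged. The signal then appears only in the fluctuation, which classical examples can supply.

Simply learning the best approximation to the expected label would give the bound $2\Delta_k$. A clipped predictor removes the factor two and meets the lower bound.

### 1.2 Related Work

**Quantum agnostic learning.** Caro et al. [CHINS24] distinguish deterministic from probabilistic labels and leave the power of QAEX in the latter case open. They introduce mixture-of-superpositions (MOS) examples, which we show are equivalent to even $k$ for agnostic learning. Arunachalam, Dutt, Gheorghiu and de Oliveira [ADGO25] learn decision-tree phase states agnostically in fidelity and discuss the relation to QAEX. See [Cha26] for a survey. We know of no earlier study of quantum examples with repeated labels.

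**Classical reductions.** Replacing probabilistic labels by a random function appears in [GKK08]. With classical queries, one simply remembers past answers, and Theorem 2 provides a counterpart for quantum examples. Feldman [Fel09] showed that MQ do not help distribution-independent agnostic learning.

**Techniques.** Restricting to distinct basis strings is standard in the analysis of pseudorandom states [JLS18, BS19]. The simulation of a reflection from copies follows [JLS18]. The duality between polynomial approximation and moment matching is a familiar source of statistical lower bounds [CL11, WY16]. Our learner uses the regularity iteration of [TTV09], with the current hypothesis included among the tests as in [KK09, Fel10].

## 2 Notation and Preliminaries

**Fourier analysis.** Let $X=\{0,1\}^n$ and $N=2^n$. Write $\langle f,g\rangle=\mathbb E_x[f(x)g(x)]$ for uniform $x$, and $\hat f(S)=\langle f,\chi_S\rangle$, where $\chi_S(x)=(-1)^{S\cdot x}$. The spectral norm of $f$ is $\sum_S|\hat f(S)|$. The weight of the prefix $0$ is
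$$\mathrm{Pw}_f(0)=\sum_{S:S_1=0}\hat f(S)^2=\mathbb E_{z\in\{0,1\}^{n-1}}\Big(\frac{f(0,z)+f(1,z)}2\Big)^2 .$$

**Agnostic learning.** Every distribution $\mathcal D$ on $X\times\{\pm1\}$ below has a uniform marginal. It is determined by $\varphi(x)=\mathbb E[y\mid x]$. The correlation of $h$ is $\langle h,\varphi\rangle$. Its *excess* relative to a class $\mathcal C$ is $\max_{c\in\mathcal C}\langle c-h,\varphi\rangle$, which is twice its excess error.

**Definition 1.** An *$(\varepsilon,\delta)$-learner* is a quantum algorithm that, for every $\mathcal D$, outputs with probability at least $1-\delta$ a Boolean circuit of excess at most $\varepsilon$. Its time bound $L\ge n$ also bounds its number of examples and its output length. Learning is *efficient* if $L$ is polynomial in $n$, $1/\varepsilon$, $1/\delta$ and the size parameter of the class.

**Quantum examples.** Encode the labels $+1,-1$ as $|0\rangle,|1\rangle$. For $|\theta|\le\pi/4$, let $v(\theta)=\cos\theta|+\rangle+\sin\theta|-\rangle$. If $\sin2\theta_x=\varphi(x)$, then
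$$v(\theta_x)=\sqrt{p_x}\,|0\rangle+\sqrt{1-p_x}\,|1\rangle,\qquad p_x=\frac{1+\varphi(x)}2.$$

**Definition 2.** A *$k$-label example* is the state $|\Psi_k\rangle=N^{-1/2}\sum_x|x\rangle\otimes v(\theta_x)^{\otimes k}$.

We compare this with three other forms of access.

- A learner for *deterministic labels* receives $|\Psi_1\rangle$ and need only succeed when $\varphi$ is Boolean. The function $\varphi$ need not belong to $\mathcal C$.
- An *MOS example* is the average of the one-label example states of a random Boolean function $f$, with independent values $f(x)\sim\mathcal D(\cdot\mid x)$.
- A learner with *unitary access* may apply controlled $U$ and $U^{-1}$, where $U|0\rangle=|\Psi_k\rangle|0\rangle$. It must succeed for every such $U$.

Each form of access yields classical examples by measurement. Throughout, $k$ is fixed, and constants in running times and sample bounds may depend on it. We ignore exponentially small errors from gate synthesis.

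**Assumption 1 (sparse noisy parities).** For every constant $\eta\in(0,1/2)$, no quantum polynomial-time algorithm recovers every $S$ with $|S|\le\log_2n$, with probability at least $1/2$, from classical uniform examples of $\chi_S$ whose labels are flipped independently with probability $\eta$.

Removing the bound on $|S|$ gives the usual constant-noise learning parity with noise (LPN) assumption.

**Useful tools.**

**Lemma 1 ([KM93]).** *A decision tree with $t$ leaves has spectral norm at most $t$.*

**Lemma 2 ([GL89]).** *Given queries to a Boolean function $h$, one can compute in time $\mathrm{poly}(n,1/a,\log(1/\delta))$ a list that, with probability $1-\delta$, contains every $S$ with $|\hat h(S)|\ge a$.*

**Lemma 3 (gentle measurement [Wil13]).** *If $\Pi$ is a projector and $\mathrm{tr}(\Pi\rho)\ge1-\gamma>0$, then the state $\rho$ is within trace distance $\sqrt\gamma$ of $\Pi\rho\Pi/\mathrm{tr}(\Pi\rho)$.*

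**Lemma 4 ([LMR14, KLLOY17]).** *For $|s|\ge1$, controlled $e^{-i\rho s}$ can be implemented efficiently to diamond-norm error $\gamma$ using $O(s^2/\gamma)$ copies of $\rho$.*

## 3 Simulating Copies of a Random State

Let $(a_x)_{x\in X}$ be independent random unit vectors in a fixed finite-dimensional space, and let $\Psi=N^{-1/2}\sum_x|x\rangle\otimes a_x$. Define
$$\bar a_x=\mathbb Ea_x,\qquad \xi_x=a_x-\bar a_x,\qquad C_x=\mathbb E\,\xi_x\xi_x^\dagger,$$
$$M=N^{-1/2}\sum_x|x\rangle\otimes\bar a_x,\qquad \sigma=\frac1N\sum_x|x\rangle\langle x|\otimes C_x .$$
The *flagged state* of this ensemble is
$$\omega=|0\rangle\langle0|\otimes MM^\dagger+|1\rangle\langle1|\otimes\sigma .$$
It has trace one, since $\|\bar a_x\|^2+\mathrm{tr}\,C_x=1$. Algorithm 1 turns independent flagged states into copies of a common random $\Psi$.

> **Algorithm 1: Symmetrization**
>
> **Input:** $m$ copies of $\omega$.
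>
> 1. Measure all flags. Measure the instance in each copy with flag 1, and abort if an instance repeats. Let $B=\{x_1<\dots<x_j\}$ be the set observed.
> 2. In each copy with flag 0, measure whether the instance belongs to $B$. Abort if it does.
> 3. Reorder the copies so that $x_i$ is in position $i$.
> 4. Prepare the uniform superposition over injections $\iota:[j]\to[m]$. Controlled on $\iota$, move copy $i$ to position $\iota(i)$ for each $i\le j$. The other copies fill the remaining positions in order.
> 5. Erase $\iota$, using the fact that $\iota(i)$ is the only position containing $x_i$. Output the $m$ registers and discard the measurement records.

**Lemma 5 (simulation).** *Algorithm 1 runs in time $\mathrm{poly}(m,n)$. Its output is within trace distance $m\sqrt{2/N}$ of $\mathbb E\,(\Psi\Psi^\dagger)^{\otimes m}$.*

*Proof sketch.* On tuples of distinct instances, group the terms of $\Psi^{\otimes m}$ by the set $B$ of instances that contribute a fluctuation $\xi_x$. Different groups are uncorrelated, and the algorithm produces each with exactly its correct weight. Appendix A gives the full proof. ∎

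## 4 The Even–Odd Dichotomy

We apply Lemma 5 to two ensembles. The constructions are given here, and Appendix B completes both reductions.

### 4.1 An Even Number of Labels

Two labels can be removed exactly. The inner product of $v(\theta)^{\otimes2}$ with $(|00\rangle+|11\rangle)/\sqrt2$ is $1/\sqrt2$ for every $\theta$. Projecting onto this vector therefore turns $|\Psi_k\rangle$ into $|\Psi_{k-2}\rangle$, with success probability $1/2$. So it suffices to treat $k=2$.

Draw the values $f(x)\sim\mathcal D(\cdot\mid x)$ independently, and let $a_x$ be the basis state encoding $f(x)$. Then
$$\bar a_x=p_x|0\rangle+(1-p_x)|1\rangle,\qquad C_x=2p_x(1-p_x)\,|-\rangle\langle-| . \tag{2}$$
A CNOT from the first label to the second maps
$$v(\theta_x)^{\otimes2}\ \longmapsto\ \bar a_x\otimes|0\rangle+\sqrt{2p_x(1-p_x)}\;|+\rangle\otimes|1\rangle .$$
Measure the second qubit and use it as the flag. If it is 1, dephase the instance register and apply $Z$ to the remaining label. By (2), this turns one copy of $|\Psi_2\rangle$ into exactly one copy of $\omega$.

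**Theorem 2 (even $k$).** *Fix an even $k\ge2$, a class $\mathcal C$, and $\tau\in(0,1)$. Consider learning under the uniform marginal from (i) $k$-label examples, (ii) quantum examples with deterministic labels, and (iii) MOS examples. An $(\varepsilon,\delta)$-learner with time $L$ in any one model gives an $(\varepsilon+\tau,\delta+\tau)$-learner with time $\mathrm{poly}(L,1/\tau)$ in each of the others.*

### 4.2 An Odd Number of Labels

The next lemma, proved in Appendix C, connects the label states to (1).

**Lemma 6.**

*(a) For every $k\ge1$, there is a real vector $w$ such that $|\langle w,v(\theta)^{\otimes k}\rangle-\sin2\theta|\le\Delta_k$ for all $|\theta|\le\pi/4$.*

*(b) For odd $k$, there is a finitely supported random angle $\vartheta\in[-\pi/4,\pi/4]$ with*
$$\mathbb E\,v(\vartheta)^{\otimes k}=\mathbb E\,v(-\vartheta)^{\otimes k},\qquad \mathbb E\sin2\vartheta=\Delta_k .$$

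*(c) For odd $k$, we have $\beta_k\le\Delta_k\le\frac{1+\sqrt2}2\beta_k$, where*
$$\beta_k=\frac1\pi\int_0^{\sqrt2-1}(1+r^2)\sqrt{1-6r^2+r^4}\;r^{k-1}\,dr=\Theta\big(k^{-3/2}(1+\sqrt2)^{-k}\big).$$

Given $\mathcal D$, draw $y_x\sim\mathcal D(\cdot\mid x)$ and a copy $\vartheta_x$ of $\vartheta$ for each $x$, all independently. Set $a_x=v(y_x\vartheta_x)^{\otimes k}$. Then $\Psi$ is the $k$-label example of a random distribution with expected label
$$\varphi'(x)=y_x\sin2\vartheta_x,\qquad \mathbb E\varphi'(x)=\Delta_k\varphi(x). \tag{3}$$

By Lemma 6(b), the mean of $a_x$ given $y_x=y$ is a known vector $\bar a$ that does not depend on $y$. Let $C^{(y)}$ be the corresponding conditional covariance. It is also known, and
$$\mathrm{tr}\,C^{(y)}=1-\|\bar a\|^2,\qquad C_x=\mathbb E_{y\sim\mathcal D(\cdot\mid x)}C^{(y)} .$$
We can therefore prepare $\omega$ from at most one classical example of $\mathcal D$:

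- With probability $\|\bar a\|^2$, output flag 0 and $|+\rangle^{\otimes n}\otimes\bar a/\|\bar a\|$.
- Otherwise draw $(x,y)\sim\mathcal D$, and output flag 1 and $|x\rangle\langle x|\otimes C^{(y)}/\mathrm{tr}\,C^{(y)}$.

**Theorem 3 (odd $k$).** *Fix an odd $k$, a class $\mathcal C$, and $\tau\in(0,1)$. Under the uniform marginal, an $(\varepsilon,\delta)$-learner with time $L$ from $k$-label examples gives an $(\varepsilon/\Delta_k+\tau,\delta+\tau)$-learner from classical examples with time $\mathrm{poly}(L,1/\tau)$. This holds even if the original learner has unitary access.*

Conversely, a learner from classical examples can be run on measured $k$-label examples. Since $\Delta_k>0$, this proves part 2 of Theorem 1.

## 5 Learning Decision Trees from Repeated Labels

### 5.1 The Learner

With $w$ as in Lemma 6(a), put $g(x)=\langle w,v(\theta_x)^{\otimes k}\rangle$. Then $|g-\varphi|\le\Delta_k\le1$ pointwise, so $|g|\le2$. The function $g$ is linear in the amplitudes of $|\Psi_k\rangle$. This lets us find its large Fourier coefficients and estimate its correlations. Let $\mathrm{clip}$ denote truncation to $[-1,1]$.

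> **Algorithm 2: Learning with a clipped predictor**
>
> **Input:** Copies of $|\Psi_k\rangle$, an integer $t$, and a rational $\varepsilon\in(0,1)$.
>
> **Initialize:** $\tau=\varepsilon/(3t+5)$, a rational $\gamma\in(\Delta_k,\Delta_k+\tau]$, and $q=0$.
>
> 1. Set $H=\mathrm{clip}(q/\gamma)$.
> 2. Compute a list $\mathcal L$ containing every $S$ with $|\hat g(S)|\ge\tau$ or $|\hat q(S)|\ge\tau$.
> 3. Estimate $\langle\psi,g-q\rangle$ within $\tau$ for each $\psi\in\{\pm H\}\cup\{\pm\chi_S:S\in\mathcal L\}$.
> 4. If the estimate for some $\psi$ is at least $2\tau$, replace $q$ by $q+\tau\psi$ and return to step 1.
> 5. Output $\mathrm{sign}(H-s)$, choosing the threshold $s$ with the best correlation on fresh classical examples.

**Theorem 4.** *Fix $k\ge1$. Under the uniform marginal, Algorithm 2 is a $(\Delta_k+\varepsilon,\delta)$-learner for Boolean functions of spectral norm at most $t$, and hence for size-$t$ decision trees. It runs in time $\mathrm{poly}(n,t,1/\varepsilon,\log(1/\delta))$.*

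*Proof sketch.* On termination, $g-q$ is nearly uncorrelated with $H$ and with every concept $c$. Clipping at scale $\gamma$ gives the pointwise inequality $(c-H)\varphi\le(c-H)(g-q)+\gamma$. See Appendix D. ∎

### 5.2 The Matching Lower Bound

**Theorem 5.** *Fix an odd $k$ and a constant $0<\varepsilon<\Delta_k$. Under Assumption 1, size-$n$ decision trees have no polynomial-time $(\varepsilon,1/3)$-learner from $k$-label examples, even with unitary access. Under the constant-noise LPN assumption, the same holds for the class of all parities.*

*Proof.* Suppose such a learner exists, and put $a=(1-\varepsilon/\Delta_k)/4$. Apply Theorem 3 with $\tau=\min(a,1/10)$. We obtain a learner from classical examples with excess at most $1-3a$ and success probability above $0.56$.

Run it on examples of $\chi_S$ with noise rate $\eta=a$. If $|S|\le\log_2n$, then $\chi_S$ is a tree with at most $n$ leaves. Its correlation is $1-2a$, so a successful output $h$ satisfies
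$$(1-2a)\hat h(S)\ge(1-2a)-(1-3a)=a.$$
Apply Lemma 2 to the circuit $h$ to get a short list containing $S$. Every other parity has correlation zero with the data, so fresh examples identify $S$. These last steps can be made to fail with probability at most $0.05$, which contradicts the assumption. ∎

### 5.3 An Unconditional Separation

The Goldreich–Levin search used in [CTB24] is guided by prefix weights. For the expected label $\varphi$, the first such weight already separates even from odd $k$.

**Theorem 6.** *Consider estimating $\mathrm{Pw}_\varphi(0)$ within $\varepsilon$, with probability $2/3$, from $k$-label examples. For fixed even $k$, $O(1/\varepsilon^2)$ copies suffice. For fixed odd $k$ and fixed $0<\varepsilon<\Delta_k^2/2$, the number of copies needed is $\Theta(2^{n/2})$, regardless of running time.*

*Proof sketch.* Classical examples cannot distinguish a random function that ignores the first bit from one that always changes sign with it, until a collision occurs. Section 4.2 transfers this to odd $k$. See Appendix E. ∎

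## 6 Discussion

Under the uniform marginal, the models with $1,2,3,\dots$ labels per instance collapse to two models of efficient agnostic learning. A second label lets every quantum agnostic learner for deterministic labels handle probabilistic labels. A third label reduces the data to the power of classical examples, although the accuracy at which this happens is finer than for one label.

Our results concern a fixed number of identically distributed binary labels. It would be interesting to find the corresponding thresholds for many classes. Another question concerns noiseless examples $\sum_x|x\rangle|f_1(x),\dots,f_r(x)\rangle$ labeled by many different trees. Our reduction relies on independent randomness at each instance and does not decide whether such examples permit efficient learning.

## References

- [ADGO25] S. Arunachalam, A. Dutt, A. Gheorghiu, M. de Oliveira. Learning depth-3 circuits via quantum agnostic boosting. arXiv:2509.14461.
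- [AdW18] S. Arunachalam, R. de Wolf. Optimal quantum sample complexity of learning algorithms. JMLR, 2018.
- [BJ98] N. Bshouty, J. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. SIAM J. Comput., 1998.
- [BS19] Z. Brakerski, O. Shmueli. (Pseudo) random quantum states with binary phase. TCC 2019.
- [Cha26] S. Chatterjee. The quantum learning menagerie. arXiv:2602.01054.
- [CHINS24] M. Caro, M. Hinsche, M. Ioannou, A. Nietner, R. Sweke. Classical verification of quantum learning. ITCS 2024; arXiv:2306.04843.
- [CL11] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
- [CTB24] S. Chatterjee, Tharrmashastha SAPV, D. Bera. Efficient quantum agnostic improper learning of decision trees. AISTATS 2024; arXiv:2210.00212.
- [Fel09] V. Feldman. On the power of membership queries in agnostic learning. JMLR, 2009.
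- [Fel10] V. Feldman. Distribution-specific agnostic boosting. ICS 2010.
- [GKK08] P. Gopalan, A. Kalai, A. Klivans. Agnostically learning decision trees. STOC 2008.
- [GL89] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.
- [JLS18] Z. Ji, Y.-K. Liu, F. Song. Pseudorandom quantum states. CRYPTO 2018.
- [KK09] A. Kalai, V. Kanade. Potential-based agnostic boosting. NIPS 2009.
- [KLLOY17] S. Kimmel, C. Lin, G. Low, M. Ozols, T. Yoder. Hamiltonian simulation with optimal sample complexity. npj Quantum Information, 2017.
- [KM93] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM J. Comput., 1993.
- [LMR14] S. Lloyd, M. Mohseni, P. Rebentrost. Quantum principal component analysis. Nature Physics, 2014.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
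- [Wil13] M. Wilde. *Quantum Information Theory.* Cambridge University Press, 2013.
- [WY16] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

# Appendix

## A Analysis of Algorithm 1

*Proof of Lemma 5.* We may assume $m^2<N$, since otherwise the distance bound is trivial. Let $\rho=\mathbb E(\Psi\Psi^\dagger)^{\otimes m}$, and let $\Pi$ project onto tuples of distinct instances. Every $a_x$ is a unit vector, so measuring the instances of $\Psi^{\otimes m}$ gives independent uniform points. Hence
$$\mathrm{tr}(\Pi\rho)\ge1-\frac{m^2}{2N}. \tag{4}$$

**The target state.** For $B=\{x_1<\dots<x_j\}$ with $j\le m$, let $M_B$ be $M$ with its components on $B$ set to zero. For an injection $\iota:[j]\to[m]$, let $\Phi_{B,\iota}$ be the product vector with $|x_i\rangle\otimes\xi_{x_i}$ in position $\iota(i)$ and $M_B$ in every other position. Put
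$$\Phi_B=N^{-j/2}\sum_\iota\Phi_{B,\iota}.$$

Expand $a_x=\bar a_x+\xi_x$ in each factor of $\Pi\Psi^{\otimes m}$. Every term determines the set $B$ of instances that carry a fluctuation, together with their positions $\iota$. All its other instances lie outside $B$. Therefore
$$\Pi\Psi^{\otimes m}=\sum_B\Pi\Phi_B.$$

If $B\ne B'$, choose $x$ in their symmetric difference. Every entry of $\Phi_B\Phi_{B'}^\dagger$ is linear or conjugate-linear in $\xi_x$. This vector has mean zero and is independent of the other fluctuations, so $\mathbb E\,\Phi_B\Phi_{B'}^\dagger=0$. Thus
$$\Pi\rho\Pi=\Pi\tilde\rho\,\Pi,\qquad\text{where }\ \tilde\rho=\sum_B\mathbb E\,\Phi_B\Phi_B^\dagger . \tag{5}$$

**The output state.** Write $(m)_j=m!/(m-j)!$. The points of a given set $B$ can occupy the input positions in $(m)_j$ ways. After step 3, the unnormalized state for outcome $B$ with no abort is therefore
$$(m)_jN^{-j}\bigotimes_{i=1}^j\big(|x_i\rangle\langle x_i|\otimes C_{x_i}\big)\otimes(M_BM_B^\dagger)^{\otimes(m-j)}.$$
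By independence, this equals $(m)_jN^{-j}\,\mathbb E\,\Phi_{B,\mathrm{id}}\Phi_{B,\mathrm{id}}^\dagger$.

Steps 4 and 5 map $\Phi_{B,\mathrm{id}}$ to $(m)_j^{-1/2}\sum_\iota\Phi_{B,\iota}$. The erasure is exact because $M_B$ vanishes on $B$. So outcome $B$ contributes exactly $\mathbb E\,\Phi_B\Phi_B^\dagger$, and the non-aborting part of the output is $\tilde\rho$.

Represent an abort by an extra orthogonal state on which $\Pi$ vanishes. By (5), the full output $\rho'$ satisfies $\Pi\rho'\Pi=\Pi\rho\Pi$. By (4) and Lemma 3, both $\rho$ and $\rho'$ are within trace distance $m/\sqrt{2N}$ of the same normalized state. The triangle inequality gives the claimed bound.

**Running time.** An injection has an efficiently invertible encoding in $[m]\times[m-1]\times\dots\times[m-j+1]$. Its uniform superposition is thus a product of uniform superpositions. The other steps are comparisons and controlled swaps. ∎

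## B Proofs of the Dichotomy

**Claim 1.** *Let $0<\lambda\le1$, and let $\varphi'(x)\in[-1,1]$ be independent with means $\lambda\varphi(x)$. Suppose $A$ has time $L$ and is an $(\varepsilon,\delta)$-learner on every realization of $\varphi'$. Draw $\varphi'$ and run $A$ on it. The output has excess at most $\varepsilon/\lambda+\tau$ with respect to $\varphi$, except with probability*
$$\delta+2^{L+2}e^{-N\lambda^2\tau^2/8}.$$

*Proof.* Fix $c\in\mathcal C$ optimal for $\varphi$. Together with the possible outputs of $A$, it forms a set of at most $2^{L+1}$ functions. For each such function $h$, Hoeffding's inequality gives
$$\Pr\big[\,|\langle h,\varphi'\rangle-\lambda\langle h,\varphi\rangle|>\lambda\tau/2\,\big]\le2e^{-N\lambda^2\tau^2/8}.$$
If none of these events occurs and $A$ succeeds, its output $h$ satisfies
$$\lambda\langle c-h,\varphi\rangle\le\langle c-h,\varphi'\rangle+\lambda\tau\le\varepsilon+\lambda\tau.\qquad∎$$

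For fixed $\varphi$, the conclusion of Claim 1 depends only on the output. A simulator therefore needs to reproduce only the output distribution, and never needs to know $\varphi'$.

In both reductions, we may assume that $N$ exceeds a sufficiently large polynomial in $L$ and $1/\tau$. Otherwise, take $O((N+\log(1/\tau))/\tau^2)$ classical examples and output the table of majority labels. This is empirical risk minimization over all $2^N$ Boolean functions. It has excess at most $\tau$ with probability $1-\tau$, and takes time $\mathrm{poly}(L,1/\tau)$.

### B.1 Proof of Theorem 2

With deterministic labels, copying the label turns $|\Psi_1\rangle$ into $|\Psi_k\rangle$, and an MOS example is $|\Psi_1\rangle$ itself. So a learner in model (i) or (iii) gives one in model (ii).

Conversely, let $A$ be a learner in model (ii), and use the ensemble (2). Given $L$ flagged states, run Algorithm 1 and pass its output to $A$. Apply Lemma 5, and Claim 1 with $\varphi'=f$ and $\lambda=1$. The result has excess at most $\varepsilon+\tau$, except with probability
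$$\delta+2^{L+2}e^{-N\tau^2/8}+L\sqrt{2/N}\le\delta+\tau/2.$$
It remains to supply the flagged states with total error at most $\tau/2$.

**From $k$-label examples.** The procedure of Section 4.1 produces an exact flagged state with probability $2^{-(k-2)/2}$, and reports whether it succeeded. Thus $O(L+\log(1/\tau))$ examples suffice.

**From MOS examples.** By independence, an MOS example is $\rho_{\mathcal D}=MM^\dagger+\sigma$. From (2),
$$\|M\|^2\ge\tfrac12,\qquad\|\sigma\|_{\mathrm{op}}\le\tfrac1{2N}.$$
So its largest eigenvalue is at least $1/2$, and all the others are at most $1/(2N)\le1/4$.

Let $\rho_1$ be the top rank-one term in its spectral decomposition. Then
$$\|\rho_1-MM^\dagger\|_{\mathrm{op}}\le\|\rho_1-\rho_{\mathcal D}\|_{\mathrm{op}}+\|\sigma\|_{\mathrm{op}}\le1/N.$$
This difference has rank at most two. Measuring a copy of $\rho_{\mathcal D}$ with its top eigenprojector, and recording flag 0 for the top eigenspace, therefore gives a state within trace distance $2/N$ of $\omega$.

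The spectral gap is at least $1/4$. Phase estimation followed by uncomputation, with Lemma 4, implements this measurement to error $\tau/(4L)$ using $\mathrm{poly}(L/\tau)$ further copies. The total error for $L$ flagged states is at most $2L/N+\tau/4\le\tau/2$. ∎

### B.2 Proof of Theorem 3

**Copies.** Prepare $L$ flagged states from classical examples as in Section 4.2. Run Algorithm 1, and then the given learner. By (3), Claim 1 applies with $\lambda=\Delta_k$. Together with Lemma 5, it gives excess at most $\varepsilon/\Delta_k+\tau$, except with probability
$$\delta+2^{L+2}e^{-N\Delta_k^2\tau^2/8}+L\sqrt{2/N}\le\delta+\tau.$$

**Unitary access.** Let $\Psi$ be the same random example state. Using one extra qubit, define
$$e=|+\rangle^{\otimes n}|0^k\rangle|1\rangle,\qquad\zeta=\frac{e-\Psi\otimes|0\rangle}{\sqrt2}.$$
Let $V$ be a known circuit with $V|0\rangle=e$. Then $U=(I-2\zeta\zeta^\dagger)V$ prepares $\Psi\otimes|0\rangle$, so the learner must succeed with this $U$. It suffices to simulate the reflection $I-2\zeta\zeta^\dagger$.

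Keep $R$ copies of $\zeta$. On these and the query register, let $Q$ be the average of the $R+1$ cyclic shifts. It is a projector, and phase estimation over $\mathbb Z_{R+1}$ implements $I-2Q$ efficiently.

We have $Q\zeta^{\otimes(R+1)}=\zeta^{\otimes(R+1)}$. Now let $\alpha$ be a vector of the learner whose query register is orthogonal to $\zeta$. The cyclic shifts of $\alpha\otimes\zeta^{\otimes R}$ are mutually orthogonal, so
$$\|Q(\alpha\otimes\zeta^{\otimes R})\|=\|\alpha\|/\sqrt{R+1}.$$
Replacing one reflection, controlled or not, by $I-2Q$ thus changes the ideal state by at most $2/\sqrt{R+1}$. These errors add over the queries. For $R=\lceil(8L/\tau)^2\rceil$, their sum is at most $\tau/4$.

Finally, $\zeta$ has the form required in Section 3, with independent unit label vectors
$$\big(|0^k\rangle|1\rangle-a_x\otimes|0\rangle\big)/\sqrt2.$$
Their conditional means given $y_x$ are again known and independent of $y_x$. Hence the procedure of Section 4.2 prepares their flagged state from classical examples. Lemma 5 supplies the $R$ copies with error $R\sqrt{2/N}\le\tau/4$. Claim 1 completes the proof as before. ∎

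## C Proof of Lemma 6

Let $F(u)=u\sqrt{2-u^2}$. The substitution $u=\sqrt2\sin\theta$ maps $[-\pi/4,\pi/4]$ onto $[-1,1]$ and gives $F(u)=\sin2\theta$. In the basis $\{|+\rangle,|-\rangle\}^{\otimes k}$, the entries of $v(\theta)^{\otimes k}$ are $\cos^{k-j}\theta\,\sin^j\theta$ for $0\le j\le k$. So every homogeneous form of degree $k$ in $\cos\theta$ and $\sin\theta$ can be written as $\langle w,v(\theta)^{\otimes k}\rangle$.

**(a)** For even $k$, use the form $2\sin\theta\cos\theta\,(\cos^2\theta+\sin^2\theta)^{(k-2)/2}$.

For odd $k$, the minimizer $P$ in (1) may be taken odd, since $F$ is odd. For each odd $j\le k$, multiply its term $\sin^j\theta$ by $(\cos^2\theta+\sin^2\theta)^{(k-j)/2}$. This writes $P(\sqrt2\sin\theta)$ as a form of degree $k$.

**(b)** By Chebyshev's alternation theorem, there are points $u_0<\dots<u_{k+1}$ at which $F-P$ takes the values $\pm\Delta_k$ with alternating signs. The divided-difference weights $\prod_{l\ne i}(u_i-u_l)^{-1}$ also alternate in sign, and they annihilate polynomials of degree at most $k$. Rescaling them gives weights $\nu_i$ with
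$$\sum_i|\nu_i|=1,\qquad\sum_i\nu_iu_i^j=0\quad(0\le j\le k),\qquad\sum_i\nu_iF(u_i)=\Delta_k.$$

Define $\vartheta$ by letting $\sqrt2\sin\vartheta=\mathrm{sign}(\nu_i)\,u_i$ with probability $|\nu_i|$. For every odd function $G$,
$$\mathbb E\,G(\sqrt2\sin\vartheta)=\sum_i\nu_iG(u_i).$$
Taking $G=F$ gives $\mathbb E\sin2\vartheta=\Delta_k$.

Consider an entry $\cos^{k-j}\theta\,\sin^j\theta$. For even $j$, it is unchanged by $\theta\mapsto-\theta$. For odd $j$, the exponent $k-j$ is even, so the entry is an odd polynomial of degree $k$ in $\sin\theta$. Its mean is then zero at both $\vartheta$ and $-\vartheta$. This proves (b).

The conditions on $P$, $\Delta_k$, $u_i$ and $\nu_i$ are first-order conditions over the reals with rational coefficients. All these constants can therefore be chosen algebraic. For fixed $k$, our algorithms can compute them efficiently to any required precision.

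**(c)** We compute the expansion of $F$ in the Chebyshev polynomials $T_j$. Start from
$$\sqrt z=\frac1\pi\int_0^\infty\frac z{z+s}\,\frac{ds}{\sqrt s}.$$
Substituting $z=2-u^2$ and $s=a^2-2$ gives
$$F(u)=\frac2\pi\int_{\sqrt2}^\infty\Big(u-(a^2-2)\frac u{a^2-u^2}\Big)\frac{a\,da}{\sqrt{a^2-2}} .$$
The bracket is $O(a^{-2})$ uniformly in $u$, so we may take Chebyshev coefficients under the integral. For $a=(r+r^{-1})/2$ with $0<r<1$, the Chebyshev generating function gives
$$\frac u{a^2-u^2}=\frac2{\sqrt{a^2-1}}\sum_{j\text{ odd}}r^jT_j(u).$$
Put $r_0=\sqrt2-1$ and change variables from $a$ to $r\in(0,r_0)$. For odd $j\ge3$, the coefficient of $T_j$ in $F$ is
$$-\frac1\pi\int_0^{r_0}(1+r^2)\sqrt{1-6r^2+r^4}\;r^{j-3}\,dr=-\beta_{j-2}.$$
The even coefficients vanish. Since $0<\beta_{j+2}\le r_0^2\beta_j$, truncating at degree $k$ gives
$$\Delta_k\le\frac{\beta_k}{1-r_0^2}=\frac{1+\sqrt2}2\beta_k.$$

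For the lower bound, put $d=k+2$ and
$$\Lambda(G)=\frac1{2d}\sum_{i=0}^{2d-1}(-1)^i\,G\big(\cos(i\pi/d)\big).$$
Then $|\Lambda(G)|\le\|G\|_\infty$. Also, $\Lambda(T_j)$ is 1 if $j$ is an odd multiple of $d$, and 0 otherwise. Hence
$$\Delta_k\ge|\Lambda(F-P)|=\beta_{d-2}+\beta_{3d-2}+\dots\ge\beta_k.$$

Finally, $1-6r^2+r^4=(1-r^2/r_0^2)(1-r_0^2r^2)$. So $\beta_k$ is within absolute constant factors of
$$r_0^k\int_0^1s^{k-1}\sqrt{1-s}\,ds=\Theta(r_0^k\,k^{-3/2}).\qquad∎$$

## D Analysis of Algorithm 2

**Claim 2.** *Suppose $q$ has a polynomial-size circuit and $|q|\le5/\tau$. Then steps 2 and 3 can be performed in polynomial time, with logarithmic dependence on the inverse failure probability.*

*Proof.* For step 2, apply Hadamard gates to the instance register of $|\Psi_k\rangle$ and measure it. Outcome $S$ has probability
$$\big\|\mathbb E_x\,\chi_S(x)\,v(\theta_x)^{\otimes k}\big\|^2\ge\hat g(S)^2/\|w\|^2.$$
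There are at most $4/\tau^2$ coefficients of magnitude at least $\tau$, so polynomially many samples find them all. For $q$, use its circuit to prepare a uniform superposition with an extra qubit whose $|0\rangle$ amplitude at $x$ is $\tau q(x)/5$, and sample in the same way.

For step 3, estimate $\langle\psi,q\rangle$ by classical sampling. To estimate $\langle\psi,g\rangle$, take circuits $U_0,U_1$ that prepare, respectively,
$$N^{-1/2}\sum_x|x\rangle\otimes\frac w{\|w\|}\otimes\Big(\psi(x)|0\rangle+\sqrt{1-\psi(x)^2}\,|1\rangle\Big)\qquad\text{and}\qquad|+\rangle^{\otimes(n+k)}|0\rangle.$$
The inner products of these states with $|\Psi_k\rangle|0\rangle$ are
$$\alpha_0=\langle\psi,g\rangle/\|w\|,\qquad\alpha_1=\mathbb E_x\cos^k\theta_x\ge2^{-k/2}.$$
Prepare a control qubit in $|+\rangle$, and apply $U_b^{-1}$ to $|\Psi_k\rangle|0\rangle$ when the control is $b$. The observable consisting of Pauli $X$ on the control and the all-zero projector on the rest has expectation $\alpha_0\alpha_1$. A projective measurement estimates $\alpha_1^2$. Since $\alpha_1$ is positive and bounded below, these estimates determine $\alpha_0$, including its sign, to the required accuracy. ∎

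*Proof of Theorem 4.* Condition on all lists and estimates being correct. Claim 2 and a union bound ensure this with probability $1-\delta/2$.

**Running time.** Each update has $\langle\psi,g-q\rangle\ge\tau$ and $|\psi|\le1$. Thus
$$\|g-q-\tau\psi\|_2^2\le\|g-q\|_2^2-\tau^2.$$
Initially $\|g\|_2^2\le4$, so there are at most $4/\tau^2$ updates and $|q|\le4/\tau$ throughout. We stop the algorithm if this count is exceeded. Each update adds one parity or one clipping operation to the circuit for $q$. With $\gamma$ of polynomial bit length, both the circuit size and the rational bit lengths remain polynomial.

**Correctness.** On termination, $|\langle H,g-q\rangle|\le3\tau$. Also, $|\hat g(S)-\hat q(S)|\le3\tau$ for every $S$. This follows from the test when $S\in\mathcal L$, and from the definition of $\mathcal L$ otherwise. For a Boolean function $c$ of spectral norm at most $t$, we get
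$$\langle c-H,g-q\rangle\le3\tau(t+1). \tag{6}$$

Put $r=\varphi-g$, so that $|r|\le\gamma$. At each point,
$$(c-H)\varphi=(c-H)(g-q)+(c-H)(q-\gamma H)+(c-H)(r+\gamma H).$$
The middle term is zero when $|q|\le\gamma$. Otherwise $H=\mathrm{sign}(q)$, and the term is nonpositive.

The last term is at most $\gamma(1-H^2)\le\gamma$. Indeed, for $c=1$ it is at most $(1-H)\,\gamma(1+H)$, and for $c=-1$ it is at most $(1+H)\,\gamma(1-H)$.

Averaging and using (6) gives
$$\langle c-H,\varphi\rangle\le\gamma+3\tau(t+1)\le\Delta_k+(3t+4)\tau.$$

Finally, $H=\mathbb E_s\,\mathrm{sign}(H-s)$ for $s$ uniform in $[-1,1]$, so some threshold has correlation at least $\langle H,\varphi\rangle$. The thresholds of $H$ form a class of VC dimension at most one. With polynomially many examples, step 5 therefore loses at most $\tau$, with probability $1-\delta/2$. The total excess is at most $\Delta_k+(3t+5)\tau=\Delta_k+\varepsilon$. Lemma 1 gives the statement for trees. ∎

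## E Proof of Theorem 6

**Even $k$.** Here $g=\varphi$. Project the labels onto $w/\|w\|$ and the first instance qubit onto $|+\rangle$. Both projections succeed with probability exactly $\mathrm{Pw}_\varphi(0)/\|w\|^2$. Hence $O(1/\varepsilon^2)$ copies suffice.

**Odd $k$, lower bound.** Let $R:\{0,1\}^{n-1}\to\{\pm1\}$ be a uniformly random function. Consider the two labelings
$$y^+(b,z)=R(z),\qquad y^-(b,z)=(-1)^bR(z).$$
Given $m$ classical examples with distinct values of $z$, the labels are independent and uniform in both cases. The two sample distributions are therefore within total variation distance $m^2/N$.

Apply the construction of Section 4.2 to each labeling. It gives random expected labels $\varphi^\pm(x)=y^\pm(x)\sin2\vartheta_x$. For each $R$, Lemma 5 simulates $m$ copies of their $k$-label examples from $m$ classical examples, using the same circuit in both cases. The two averaged $m$-copy states thus have trace distance at most
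$$m^2/N+2m\sqrt{2/N}. \tag{7}$$

On the other hand,
$$\mathrm{Pw}_{\varphi^\pm}(0)=\mathbb E_z\Big(\frac{\sin2\vartheta_{0,z}\pm\sin2\vartheta_{1,z}}2\Big)^2.$$
This is an average of $N/2$ independent bounded variables, each with mean $(\mathbb E\sin^22\vartheta\pm\Delta_k^2)/2$. The two means differ by $\Delta_k^2>2\varepsilon$. By concentration, an estimator identifies the correct case with probability at least $2/3-o(1)$. So (7) must be at least $1/3-o(1)$, which forces $m=\Omega(\sqrt N)$.

**Odd $k$, upper bound.** Measure examples, keeping one label from each, until two have the same $z$. This takes $O(\sqrt N)$ examples in expectation. By symmetry, the repeated $z$ is uniform. Given $z$, the two labels are independent, each with mean $(\varphi(0,z)+\varphi(1,z))/2$. Their product is therefore an unbiased estimate of $\mathrm{Pw}_\varphi(0)$.

Average $O(1/\varepsilon^2)$ independent repetitions, and stop if the number of examples exceeds a large constant times its expectation. For fixed $\varepsilon$, this uses $O(2^{n/2})$ copies and succeeds with probability at least $2/3$. ∎
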